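# Realizable Deformations of Scalograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of joint time-frequency scattering involves three deformations of the scalogram: frequency-dependent time shifts, frequency transpositions, and rotations. We ask how far a deformed scalogram is from the scalogram of any signal. For Morlet and Cauchy wavelets with a large quality factor $Q$, the worst-case relative distance after a small transposition by $\eta$ has exact order $\min\{Q|\eta|,\sqrt{|\eta|\log(1/|\eta|)}\}$. A random linear operator attains this accuracy. Every continuous map between signals, on the other hand, has worst-case error at least a constant times $\min\{Q|\eta|,1\}$, which is the order achieved by leaving the signal unchanged. Frequency-dependent time shifts are realized by all-pass filters with linear error, while rotations give the largest possible error. For Cauchy wavelets, we prove a two-sided law for general small, regular deformations. Shear has a linear cost, whereas a change of time-frequency area forces vortices into the phase.

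## I. Introduction

The scalogram displays the energy of a signal as an image over time $t$ and log-frequency $\lambda$. Audio representations are often designed by deciding how they should respond when this image is deformed. The joint time-frequency scattering transform of Andén, Lostanlen, and Mallat [1] is a clear example. It is built to detect frequency-dependent time shifts $X(t-\tau(\lambda),\lambda)$ and can be made invariant to transpositions $X(t,\lambda-\eta)$. Rotations are excluded, on the grounds that they lead out of the set of scalograms.

The same objection can be raised against the two deformations that are kept. Scalograms satisfy strong constraints, so it is not clear that a sheared or transposed one describes any sound. We therefore ask which deformations take every scalogram close to a scalogram, and how close.

Fitting a signal to a modified magnitude is a classical numerical problem, treated by Griffin and Lim [2]. It underlies pitch shifting and time stretching with the phase vocoder [3]–[6], whose accuracy is assessed experimentally. For Cauchy wavelets, the logarithm of a scalogram solves a Poisson equation away from its zeros [7], which gives a test for exact realizability. Stability theorems for phase retrieval [8]–[11] compare two true scalograms. Mallat's commutator estimates [12] start from a time warping of the signal and bound its effect on the wavelet transform. To our knowledge, the distance from a transposed scalogram to the set of scalograms has not been determined, and no lower bound is known that applies to all pitch-shifting methods.

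Section II defines this distance, which we call the defect of a deformation. It also introduces the hyperbolic metric in which deformations should be measured. Section III-A then shows that rotations have maximal defect, and identifies the quantity that decides whether a frequency-dependent time shift can be realized.

Our main result, in Section III-B, concerns transposition. Its defect grows linearly up to $|\eta|\approx Q^{-2}\log Q$ and then follows the law $\sqrt{|\eta|\log(1/|\eta|)}$, which does not depend on $Q$. Continuous methods cannot reach this second regime. For a transposition by one channel, the best possible error tends to zero as $Q$ grows, while the worst-case error of every continuous method stays bounded below. Section III-C extends both statements to general deformations.

The proofs use several established tools. The upper bounds rely on Hörmander's $\bar\partial$ estimate [13]. The lower bounds recover the phase locally and glue the pieces, in the spirit of [8]–[10]. They then apply the ball construction of Sandier [14] and Jerrard [15] from Ginzburg–Landau theory. The obstruction to continuity comes from Brouwer's theorem. Failures of continuity for near-best approximation are known in other settings [16].

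## II. Deformations of Scalograms

Section II-A fixes the wavelets, and Section II-B defines the defect. Section II-C splits a deformation into shear and area distortion.

### A. Wavelet Filter Bank

Signals are real functions in $L^2(\mathbb R)$, with $\hat x(\omega)=\int x(t)e^{-i\omega t}\,dt$. We use natural logarithms and set $\hat\psi_\lambda(\omega)=\hat\psi(e^{-\lambda}\omega)$. The wavelet transform and scalogram of $x$ are
$$Wx(t,\lambda)=x*\psi_\lambda(t),\qquad X=|Wx|,\qquad (t,\lambda)\in\mathbb R^2 .$$
Likewise, $Y$ is the scalogram of $y$. Their norms are taken in $L^2(dt\,d\lambda)$.

We consider the Morlet and Cauchy wavelets with quality factor $Q\ge2$:
$$\hat\psi^{\rm M}(\omega)=e^{-Q^2(\omega-1)^2/2}-e^{-Q^2(\omega^2+1)/2},\qquad
\hat\psi^{\rm C}(\omega)=(\omega e^{1-\omega})^{Q^2}\,1_{\omega>0}.$$
In both cases, $\psi_\lambda$ has duration about $Qe^{-\lambda}$. It covers a log-frequency interval of length about $1/Q$, which we call a channel.

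Throughout, $c$ and $C$ denote positive absolute constants, and $a\asymp b$ means $cb\le a\le Cb$. In particular, these constants do not depend on $Q$.

### B. The Defect

A deformation is a smooth, orientation-preserving diffeomorphism $\Phi$ of the $(t,\lambda)$ plane. It acts by
$$X_\Phi=(\det\Phi')^{1/2}\,X\circ\Phi ,$$
which preserves the norm. The determinant equals one for the three deformations of [1]. The *defect* of $\Phi$ is
$$\mathcal D(\Phi)=\sup_{x\ne0}\ \inf_y\ \frac{\|Y-X_\Phi\|}{\|X\|}.$$

A synthesis method is a map $T$ that produces $y$ from $x$. Many such maps are continuous, including bounded linear operators and networks with Lipschitz nonlinearities. We therefore also define the *continuous defect*
$$\mathcal D_c(\Phi)=\inf_T\ \sup_{x\neq0}\ \frac{\big\||W(Tx)|-X_\Phi\big\|}{\|X\|},$$
where $T$ ranges over all continuous maps from $L^2$ to $L^2$. Taking $T=0$ shows that $\mathcal D\le\mathcal D_c\le1$.

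### C. Hyperbolic Geometry

Measuring time in wavelet durations and log-frequency in channels gives the metric
$$ds^2=(e^\lambda dt/Q)^2+(Q\,d\lambda)^2 .$$
With $a=Q^2e^{-\lambda}$ and $z=t+ia$, this is the hyperbolic metric $ds=Q|dz|/a$ on the upper half-plane. We write $d$ for its distance and $dm=Q^2a^{-2}dt\,da$ for its area. Thus $m$ counts time-frequency cells.

Let $s_1\ge s_2$ be the singular values of $\Phi'$ in this metric. Then $J=s_1s_2$ is the Jacobian of $\Phi$ with respect to $m$. Shear is described by the Beltrami coefficient $\mu=\partial_{\bar z}\Phi/\partial_z\Phi$, whose modulus is $(s_1-s_2)/(s_1+s_2)$. The *strain* and *area distortion* of $\Phi$ are
$$\epsilon=\sup\max_i|\log s_i|,\qquad \delta=\sup|\log J|\le2\epsilon .$$
For $\epsilon\le1$, we have
$$\epsilon\asymp\delta+\|\mu\|_\infty. \tag{1}$$

## III. Realizing a Deformation

Sections III-A and III-B treat the three deformations of [1]. Section III-C gives the general law and outlines its proof. In all statements, $Q_0$ is a sufficiently large absolute constant, and $\epsilon_0>0$ is a sufficiently small one.

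### A. Rotations and Frequency-Dependent Time Shifts

For a smooth delay $\tau(\lambda)$, let
$$\sigma(\lambda)=Q^{-2}e^\lambda\tau'(\lambda).$$
This is the change in delay across one channel, divided by the duration of the wavelet.

**Proposition 1.** *Let $Q\ge Q_0$, and let $\psi$ be the Morlet or Cauchy wavelet.*

*(i) If $\Phi$ rotates the $(t,\lambda)$ plane by an angle outside $\pi\mathbb Z$, then $\mathcal D(\Phi)=1$.*

*(ii) If $\Phi(t,\lambda)=(t-\tau(\lambda),\lambda)$ and $|\sigma|\ge\sigma_0$ on some interval of length $1/Q$, then*
$$c\min\{\sigma_0,1\}\le\mathcal D(\Phi)\le\mathcal D_c(\Phi)\le C\big(\|\sigma\|_\infty+e^{-Q^2/4}\big).$$
*The upper bound is achieved by the all-pass filter with group delay $\tau(\log|\omega|)$.*

The proof is in Appendix D. The time-shifted scalograms postulated in [1, Sec. III-A] are therefore approximately realizable for every signal when $\sigma$ is small, however large $\tau$ itself may be.

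### B. Frequency Transposition

Let $\Phi_\eta(t,\lambda)=(t,\lambda-\eta)$. For $0<\delta<1$, define
$$V(\delta)=\min\Big\{Q\delta,\ \sqrt{\delta\log(1/\delta)}\Big\},$$
and set $V(0)=0$.

**Theorem 1.** *Let $Q\ge Q_0$ and $|\eta|\le\epsilon_0$. For both the Morlet and Cauchy wavelets,*
$$\mathcal D(\Phi_\eta)\asymp V(|\eta|),\qquad \mathcal D_c(\Phi_\eta)\asymp\min\{Q|\eta|,1\}.$$

The proof is in Appendix D. The choice $y=x$ already has relative error $O(\min\{Q|\eta|,1\})$. In the worst case, no continuous method improves on it by more than a constant factor. Much better signals nevertheless exist. For a transposition by one channel,
$$\mathcal D(\Phi_{1/Q})\asymp\sqrt{\frac{\log Q}{Q}},\qquad \mathcal D_c(\Phi_{1/Q})\asymp1 .$$
Closing this gap requires either randomness or discontinuous decisions. Practical phase vocoders do make such decisions, through peak picking [4] or by ordering coefficients by magnitude [5].

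The dilated signal $e^{\eta/2}x(e^\eta t)$ has scalogram $e^{\eta/2}X(e^\eta t,\lambda-\eta)$. Time stretching thus differs from transposition by an exact symmetry, and Theorem 1 applies to it as well.

### C. Shear and Area Distortion

A frequency-dependent time shift has $J=1$, whereas a transposition has $J=e^{-\eta}$. This accounts for their different behavior.

To state lower bounds in terms of $\epsilon$ and $\delta$, we need these suprema to be nearly attained on sets that the wavelets can resolve. We call $\Phi$ *regular* if it satisfies two conditions:

- **(R1)** $|\log J|\ge\delta/2$ on some hyperbolic ball of radius $Q/8$.
- **(R2)** $|\mu-\mu_0|\le|\mu_0|/2$ on some hyperbolic ball of radius $3$, where $\mu_0$ is a constant with $|\mu_0|\ge\|\mu\|_\infty/2$.

The first ball spans about a third of an octave, and the second spans a few channels.

**Theorem 2.** *Let $\psi$ be the Cauchy wavelet with $Q\ge Q_0$, and let $\Phi$ have strain $\epsilon\le\epsilon_0$. Then*
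$$\mathcal D(\Phi)\le C\big(\epsilon+V(\delta)\big),\qquad \mathcal D_c(\Phi)\le C\big(\epsilon+\min\{Q\delta,1\}\big).$$
*A random linear operator, whose law does not depend on the signal, achieves the first bound in root mean square for every signal. A fixed linear operator achieves the second. If $\Phi$ is regular, then*
$$\mathcal D(\Phi)\asymp\epsilon+V(\delta),\qquad \mathcal D_c(\Phi)\asymp\epsilon+\min\{Q\delta,1\}.$$
*For the Morlet wavelet, the same bounds hold up to an additive error $O(1/Q)$.*

The proof occupies Appendices A–D. We outline the mechanism here.

The deformed wavelet transform has the desired modulus, but its phase must be corrected by a factor $u$. This factor should have a prescribed phase gradient, and the curl of that gradient is proportional to $1-J$. No smooth phase has such a gradient unless area is preserved.

One option is to keep the phase smooth and accept the mismatch, at a cost of $Q\delta$. The other is to let $u$ vanish and wind around isolated points, about one for every $1/\delta$ cells. Near such a vortex, the mismatch decays like $1/r$, so its square integrates to $\log(1/\delta)$. Placing the vortices at random gives a mean square error of order $\delta\log(1/\delta)$. The crossover between the two options is analogous to the first critical field of a type-II superconductor [17].

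A deterministic method must keep its vortices away from the energy of the signal. If they move continuously with the signal, a fixed-point argument produces a signal whose energy lies where the method fails.

## IV. Conclusion

We measured how far deformations take scalograms from the set of scalograms. Small area-preserving deformations are realized by linear operators, with error proportional to the strain. Transposition changes area. Its defect obeys a square-root law with a logarithmic factor, which continuous methods cannot attain.

The later layers of a joint scattering network are Lipschitz functions of the scalogram and commute with shifts in $\lambda$. The upper bound of Theorem 1 therefore carries over: transposed scattering coefficients are close to those of an actual signal, uniformly in $Q$. This supports the transposition model of [1].

Our lower bounds concern the scalogram itself and worst-case signals. We have not optimized the constants, and the threshold $Q_0$ in the proofs is well above the values used in audio. The best constant in Theorem 1, and the defect of typical signals such as white noise, remain open.

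## Appendix A: Preliminaries

For a frequency response $h$, let $[h]^2=\int_{\mathbb R}|h(\omega)|^2|\omega|^{-1}d\omega$, and let $W_h$ be the associated wavelet transform. Since $|\hat x|$ is even, Plancherel's formula gives
$$\|W_hx\|^2=\tfrac12[h]^2\|x\|^2. \tag{2}$$

**Lemma 1.** *For both wavelets, the following hold.*

*(i) $\|\partial_\lambda Wx\|\le CQ\|Wx\|$.*

*(ii) $\|W^{\rm M}x-W^{\rm C}x\|\le CQ^{-1}\|Wx\|$. The Morlet and Cauchy values of $\mathcal D(\Phi)$ differ by $O(1/Q)$, as do those of $\mathcal D_c(\Phi)$.*

*(iii) The iterates of $\Phi$ satisfy $\mathcal D(\Phi^n)\le2n\,\mathcal D(\Phi)$.*

*Proof.* Let $\omega=1+u$ with $|u|\le1/2$. Then $\hat\psi^{\rm C}=\exp(-Q^2u^2/2+O(Q^2|u|^3))$ and $\hat\psi^{\rm C}\le e^{-Q^2u^2/3}$. Up to terms $O(e^{-cQ^2})$,
$$|\hat\psi'|\le CQ^2|u|e^{-Q^2u^2/3},\qquad |\hat\psi^{\rm M}-\hat\psi^{\rm C}|\le CQ^2|u|^3e^{-Q^2u^2/3}.$$
The remaining frequencies contribute $O(e^{-cQ^2})$ to the norms below. Hence
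$$[\hat\psi]^2\asymp Q^{-1},\qquad[\omega\hat\psi']^2\le CQ,\qquad[\hat\psi^{\rm M}-\hat\psi^{\rm C}]^2\le CQ^{-3}.$$
With (2), this gives (i) and the inequality in (ii). Only signals with $\|y\|\le3\|x\|$ matter in the defects, since all others have relative error above $2$. For these signals, changing the wavelet changes the relative error by $O(1/Q)$.

For (iii), take $r>\mathcal D(\Phi)$. Starting from $y_0=x$, choose $y_{i+1}$ with $\|Y_{i+1}-(Y_i)_\Phi\|\le r\|Y_i\|$. Then $\|Y_i\|\le(1+r)^i\|X\|$, and summing the errors gives
$$\|Y_n-X_{\Phi^n}\|\le((1+r)^n-1)\|X\|.$$
Thus $\log(1+\mathcal D(\Phi^n))\le nr$. We conclude using $s\le2\log(1+s)$ on $[0,1]$. ∎

From here through Appendix C, we use the Cauchy wavelet. Let $k=Q^2+1/2$, and let $\mathcal B\subset L^2(m)$ be the closed subspace of functions $a^kf(z)$ with $f$ holomorphic on the upper half-plane.

The Paley–Wiener theorem for weighted Bergman spaces [18] states that these $f$ are exactly the integrals $\int_0^\infty g(\omega)\omega^{k-1/2}e^{i\omega z}d\omega$ with $g\in L^2(0,\infty)$. Consequently,
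$$x\mapsto F=Q^{-1}a^{1/2}Wx$$
is a real-linear bijection from signals onto $\mathcal B$, and $|F|^2dm=X^2dt\,d\lambda$. If $y$ corresponds to $G\in\mathcal B$ and $\tilde F=F\circ\Phi$, then
$$\|Y-X_\Phi\|=\operatorname{Err}(F,G):=\big\||G|-J^{1/2}|\tilde F|\big\|_{L^2(m)}.$$

Define the one-form $A=k\,dt/a$ and the covariant derivative $\nabla G=dG-iAG$. The norm of a one-form is the Euclidean norm of its values on a hyperbolic orthonormal frame. We set
$$\bar\nabla G=\frac aQ(\nabla_tG+i\nabla_aG)=\frac{2a}{Q}\,a^k\,\partial_{\bar z}(a^{-k}G).$$
For $F\in\mathcal B$, we have $\bar\nabla F=0$, which means that $\nabla F$ is complex-linear.

**Lemma 2.** *Every $F\in\mathcal B$ satisfies $\|\nabla F\|\le C\|F\|$. If $\Pi$ is the orthogonal projection onto $\mathcal B$, then every locally Lipschitz $G\in L^2(m)$ satisfies $\|G-\Pi G\|\le\|\bar\nabla G\|$.*

*Proof.* Since $a\partial_a=-\partial_\lambda$, Lemma 1(i) bounds the vertical component of $\nabla F$. The horizontal component has the same modulus.

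Hörmander's theorem in one variable [13] states the following. If $\varphi$ is smooth on a planar domain and $\varphi_{z\bar z}>0$, then $\partial_{\bar z}g=h$ has a solution with
$$\int|g|^2e^{-\varphi}\le\int|h|^2e^{-\varphi}/\varphi_{z\bar z},$$
provided the right side is finite. Take $e^{-\varphi}=a^{2k-2}$ and $h=\partial_{\bar z}(a^{-k}G)$. Then $G-a^kg\in\mathcal B$ and
$$\|a^kg\|^2\le\frac{Q^2}{2k-2}\|\bar\nabla G\|^2\le\|\bar\nabla G\|^2. \qquad ∎$$

We also need the atom centered at a point $q$ of the half-plane,
$$K_q(z)=(a\operatorname{Im}q)^k\Big(\frac{2i}{z-\bar q}\Big)^{2k}\in\mathcal B .$$
With $r=d(z,q)$, its modulus is $\cosh(r/2Q)^{-2k}$. Therefore,
$$e^{-r^2/2}\le|K_q|\le\min\{1,2^8e^{-2r}\},\qquad|\nabla K_q|\le Cr|K_q|,\qquad\int|K_q|\,dm=\frac{4\pi Q^2}{k-1}\le C. \tag{3}$$
Indeed, $s^{-2}\log\cosh s$ decreases from $1/2$. This gives the lower bound and, since $Q\ge2$, the upper bound $|K_q|\le\cosh(r/4)^{-8}$. Complex linearity gives $|\nabla K_q|=\sqrt2\,\big|d|K_q|\big|$. The integral is computed with the polar area element $2\pi Q\sinh(r/Q)\,dr$.

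## Appendix B: Upper Bounds

Assume $\epsilon\le\epsilon_0\le1/10$. Let $B=A-\Phi^*A$ and $\nabla^Bu=du-iBu$. Since $dA=ka^{-2}dt\wedge da$,
$$dB=k(1-J)\,a^{-2}\,dt\wedge da. \tag{4}$$
For $F\in\mathcal B$, the product rule reads
$$\nabla(u\tilde F)=u\,\Phi^*(\nabla F)+\tilde F\,\nabla^Bu.$$
The form $\nabla F$ is complex-linear, and $\Phi'$ is within $C\epsilon$ of a rotation in orthonormal frames. Hence, if $|u|\le1$,
$$|\bar\nabla(u\tilde F)|\le C\epsilon\,|\nabla F|\circ\Phi+C|\nabla^Bu|\,|\tilde F|. \tag{5}$$

For each level $b\in(0,\infty]$, consider the one-form
$$B_b=\Big(\int_a^bk\,(1-J(t,s))\,s^{-2}ds\Big)dt .$$
By (4), $B-B_b$ is closed. For $b=\infty$, this holds in the weak sense, by locally uniform convergence. Thus $B-B_b=d\theta_b$, where $\theta_b$ is $C^1$, and smooth if $b<\infty$. We normalize it by $\theta_b(i)=0$. The unimodular function $u_b=e^{i\theta_b}$ satisfies
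$$|\nabla^Bu_b|=|B_b|\le CQ\delta\,|1-a/b|. \tag{6}$$

**Lemma 3.** *A linear operator achieves relative error $C(\epsilon+Q\delta)$. A random linear operator achieves root mean square relative error $C(\epsilon+V(\delta))$ for every signal.*

*Proof.* Let $u$ be locally Lipschitz with $|u|\le1$, and set $G=\Pi(u\tilde F)$. This is a bounded linear function of $F$. Lemma 2, (5), and $|J^{1/2}-1|\le C\epsilon$ give
$$\operatorname{Err}(F,G)^2\le C\epsilon^2\|F\|^2+C\int\big(|\nabla^Bu|^2+(1-|u|)^2\big)|\tilde F|^2dm. \tag{7}$$
The choice $u=u_\infty$ proves the first claim. It also proves the second when $V(\delta)=Q\delta$.

Otherwise $\delta>Q^{-2}$, so $H=\delta^{-1/2}<Q$. We use one phase correction every $H$ channels and interpolate between them. Let $\xi$ be uniform on $[0,1]$, and let $\zeta_n$, $n\in\mathbb Z$, be uniform on the unit circle, all independent. Put $s=(Q/H)\log a-\xi$, and let $b_n$ be the value of $a$ at which $s=n$. Define
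$$v=\sum_n(1-|s-n|)_+\,\zeta_nu_{b_n},\qquad u=\frac{v}{\max\{|v|,\sqrt\delta\}} .$$
On the support of the $n$th term, $|1-a/b_n|\le CH/Q$. Since $|ds|=1/H$, (6) gives
$$|\nabla^Bv|\le C(H^{-1}+\delta H)\le C\sqrt\delta.$$
Using $\big|d|v|\big|\le|\nabla^Bv|$, we obtain
$$|\nabla^Bu|^2+(1-|u|)^2\le\frac{C\delta}{\max\{|v|^2,\delta\}}\quad\text{a.e.} \tag{8}$$

At a fixed point, $|v|^2$ has the law of
$$|1-r+r\zeta|^2=(1-2r)^2+r(1-r)|1+\zeta|^2,$$
where $r$ and $\zeta$ are independent and uniform on $[0,1]$ and on the circle. It follows that $\mathbb P(|v|^2<\rho)\le C\rho$ for all $\rho>0$. The right side of (8) therefore has expectation at most $C\delta\log(1/\delta)$. Taking expectations in (7) completes the proof. ∎

## Appendix C: Lower Bounds

Let $D(p,r)$ denote an open Euclidean disc. We begin with an interior stability estimate for holomorphic phase retrieval.

**Lemma 4.** *Let $f$ and $g$ be holomorphic on $D(0,30)$. Suppose that $|f|\le M$ and $\sup_{D(0,10)}|f|\ge1/M$. Then there is a constant $\zeta$ with $|\zeta|=1$ such that*
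$$\sup_{D(0,10)}|g-\zeta f|\le C_M\big\||g|-|f|\big\|_{L^2(D(0,30))}.$$

*Proof.* Constants in this proof depend on $M$. By Montel's theorem, the admissible functions $f$ form a compact family that does not contain $0$. Each has a zero-free circle with radius in $[11,19]$. By compactness, there is $c\in(0,1)$ such that each $f$ satisfies $|f|\ge c$ on some annulus $\{||w|-r|\le c\}$ with $r\in[11,19]$.

Let $\beta$ be the norm on the right side. Interior estimates give $|g|+|g'|\le C(1+\beta)$ on $D(0,25)$. This proves the claim when $\beta$ exceeds any fixed positive threshold.

For small $\beta$, the function $|g|-|f|$ is uniformly Lipschitz on $D(0,25)$ and small in $L^2$, hence uniformly small there. Thus $|g|\ge c/2$ on the annulus. The function $h=\log|g/f|$ is harmonic on the annulus, with $L^2$ norm at most $C\beta$. It follows that $|h|+|dh|\le C\beta$ on the circle $|w|=r$.

Since $|(g/f)'|=e^h|dh|$, the quotient $g/f$ is within $C\beta$ of a unimodular constant $\zeta$ on this circle. The maximum principle applied to $g-\zeta f$ gives the result. ∎

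We next build test signals. Fix a center $z_0=t_0+ia_0$ and use the coordinate $w=Q(z-z_0)/a_0$. The disc $\Omega=D(0,Q/10)$ is convex for both the Euclidean and hyperbolic metrics, and on it
$$0.9\,|w-w'|\le d(w,w')\le1.2\,|w-w'|.$$
In particular, $d(\Phi(w),\Phi(w'))\ge\frac34|w-w'|$ for $w,w'\in\Omega$.

Take $Q\ge1000$ and $1\le L\le Q/20$. Define the fine and coarse grids
$$\mathcal P=\mathbb Z^2\cap D(0,L+1),\qquad\mathcal N=10\mathbb Z^2\cap D(0,L+10).$$
An *envelope* is a positive function $\gamma(w)$ whose logarithm is $\frac12$-Lipschitz. It defines the test signal
$$F_\gamma=\sum_{q\in\mathcal N}\gamma(q)K_{\Phi(q)} .$$
Given a candidate $G\in\mathcal B$, its local error at $p\in\mathcal P$ is
$$e_p=\epsilon+\gamma(p)^{-1}\big\||G|-J^{1/2}|\tilde F_\gamma|\big\|_{L^2(D(p,30),\,m)} .$$

**Lemma 5.** *We have $0<\|F_\gamma\|^2\le C\sum_{q\in\mathcal N}\gamma(q)^2$. For every $G\in\mathcal B$, there is a smooth complex function $v$ on $\overline{D(0,L)}$ with*
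$$|\nabla^Bv(w)|+\big|1-|v(w)|\big|\le C_0\max_{p\in\mathcal P,\ |p-w|<1}e_p , \tag{9}$$
*where $C_0$ is an absolute constant.*

*Proof.* Write $F=F_\gamma$. For any $z$, let $\Phi(q_0)$ be a point of $\Phi(\mathcal N)$ nearest to $z$. Then $2d(z,\Phi(q))\ge\frac34|q-q_0|$, so (3) gives $\sum_q|K_{\Phi(q)}|\le C$ everywhere. By Cauchy–Schwarz,
$$|F|^2\le C\sum_q\gamma(q)^2|K_{\Phi(q)}|.$$
Integrating gives the upper bound on the norm.

For $w\in\Omega$, (3) also gives
$$\gamma(q)|K_{\Phi(q)}(\Phi(w))|\le2^8\gamma(w)e^{-|w-q|}.$$
The sum of $2^8e^{-|q|}$ over $10\mathbb Z^2\setminus\{0\}$ is less than $1/2$. Consequently,
$$|\tilde F|+|\nabla F|\circ\Phi\le C\gamma\ \text{ on }\Omega,\qquad|\tilde F|\ge\gamma/2\ \text{ on }\mathcal N. \tag{10}$$
In particular, $F\ne0$.

*Local phases.* Fix $p\in\mathcal P$, and let $U_p$ be the function $u_b$ whose level $a=b$ passes through $p$. By (6), $|\nabla^BU_p|\le C\epsilon$ on $D(p,30)$. On this disc, set
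$$g=\frac{G}{\gamma(p)K_p},\qquad f_1=\frac{U_p\tilde F}{\gamma(p)K_p}.$$
The function $g$ is holomorphic. By (3), (5), and (10), we have $|f_1|\le C$ and $|\partial_{\bar w}f_1|\le C\epsilon$. Subtracting the Cauchy transform of $\partial_{\bar w}f_1$ over the disc gives a holomorphic $f$ with $|f-f_1|\le C\epsilon$.

Some $q\in\mathcal N$ lies within distance $8$ of $p$, and $|f_1(q)|\ge e^{-4}/2$. For small $\epsilon_0$, Lemma 4 thus applies with an absolute $M$. Moreover, $\||g|-|f|\|_{L^2}\le Ce_p$. After multiplying $U_p$ by a unimodular constant, we obtain
$$|G-U_p\tilde F|\le C\gamma(p)e_p\quad\text{on }D(p,10). \tag{11}$$

*Gluing.* Let $|w|\le L$, and let $p,p'\in\mathcal P$ be within distance $1$ of $w$. Choose $q\in\mathcal N$ with $|q-w|<8$. By (10) and (11),
$$|U_p(q)-U_{p'}(q)|\le C(e_p+e_{p'}).$$
The same bound holds at $w$, because $|d(U_p\overline{U_{p'}})|\le C\epsilon$ on the segment from $q$ to $w$.

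Let $\chi_p=\chi(\cdot-p)$, $p\in\mathbb Z^2$, be a smooth partition of unity with $\chi$ supported in $D(0,1)$. Set $v=\sum_p\chi_pU_p$. For a fixed $p'$ as above,
$$v-U_{p'}=\sum_p\chi_p(U_p-U_{p'}),\qquad\nabla^Bv=\sum_p\chi_p\nabla^BU_p+\sum_p(U_p-U_{p'})\,d\chi_p .$$
These identities give (9). ∎

Where $v\ne0$, define the current
$$j=\operatorname{Im}(\nabla^Bv/v)=d\arg v-B.$$
If $v$ does not vanish on the boundary of a disc $D\subset D(0,L)$, Stokes' theorem applied to $B$ gives
$$\oint_{\partial D}j+\int_DdB=2\pi\deg(v,\partial D). \tag{12}$$
In the next two lemmas, we may assume $\delta>0$, and we take $z_0$ to be the center of the ball in (R1). This ball contains $\Omega$. By (4), $dB$ has constant sign on $\Omega$, and its Euclidean density has modulus $\asymp\delta$.

**Lemma 6.** *Under (R1), $\mathcal D_c(\Phi)+\epsilon\ge c\min\{Q\delta,1\}$.*

*Proof.* Take $L=Q/20$. If $\max_pe_p\le1/(2C_0)$, then $|v|\ge1/2$ on the whole disc, so its boundary degree is zero. In that case, (9) and (12) give $\delta L^2\le CL\max_pe_p$. Thus, for every envelope and every $G$,
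$$\max_pe_p\ge\kappa:=c\min\{Q\delta,1\}. \tag{13}$$

Let $T:\mathcal B\to\mathcal B$ be continuous. To each probability vector $\alpha=(\alpha_p)_{p\in\mathcal P}$, associate the envelope
$$\gamma_\alpha(w)=\Big(\sum_p\alpha_pe^{-|w-p|}\Big)^{1/2}.$$
Put $F=F_{\gamma_\alpha}$ and $G=TF$. Lemma 5 gives $\|F\|\le C$, and the local errors $e_p(\alpha)$ depend continuously on $\alpha$. By (13), the formula
$$\alpha\longmapsto\left(\frac{(e_p(\alpha)-\kappa/2)_+}{\sum_{p'}(e_{p'}(\alpha)-\kappa/2)_+}\right)_{p\in\mathcal P}$$
defines a continuous map from the simplex to itself.

Brouwer's theorem gives a fixed point $\alpha$. At this point, $e_p>\kappa/2$ whenever $\alpha_p>0$. We have $\alpha_p\le\gamma_\alpha(p)^2$, and the discs $D(p,30)$ have bounded overlap. Hence
$$\frac{\kappa^2}{4}\le\sum_p\alpha_pe_p^2\le2\epsilon^2+C\operatorname{Err}(F,TF)^2\le2\epsilon^2+C\,\frac{\operatorname{Err}(F,TF)^2}{\|F\|^2}. \qquad ∎$$

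**Lemma 7.** *Under (R1), $\mathcal D(\Phi)+\epsilon\ge cV(\delta)$.*

*Proof.* Take $\gamma=1$, $F=F_\gamma$, and $L=\min\{Q/20,\delta^{-4/7}\}$. By the choice of $Q_0$ and $\epsilon_0$, we may assume that $L$ exceeds any given absolute constant. We have $\|F\|^2\le CL^2$ and, for any $G\in\mathcal B$,
$$\mathcal E:=\sum_pe_p^2\le C\epsilon^2L^2+C\operatorname{Err}(F,G)^2. \tag{14}$$
We claim that
$$\mathcal E\ge c\min\{\delta^2L^4,\ \delta L^2\log L\}. \tag{15}$$

We may suppose that $\mathcal E\le\delta L^2\log L$, which is at most $L^{1/4}\log L$. Call $p$ bad if $e_p>1/(2C_0)$. The number $N$ of bad points satisfies $N\le C\mathcal E\le L^{1/3}$. Let $Z$ be the union of the discs $D(p,1)$ over bad points. By (9), $|v|\ge1/2$ outside $Z$, and
$$\int_{D(0,L)\setminus Z}|j|^2\le C\mathcal E. \tag{16}$$

We now use the ball construction of [14], [15]. Start from the closed unit discs around the bad points. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of theirs. Between mergers, dilate each disc about its center, keeping its radius proportional to a parameter $\rho$.

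For each $1\le\rho\le L^{1/3}$, this gives a family of disjoint closed discs that covers $Z$ and has total radius $N\rho\le L^{2/3}$. The unions of these families increase with $\rho$. The annuli swept out during the dilations are disjoint from one another and from $Z$, up to null sets.

Let $\mathcal R$ be the set of $r\in[L/2,L]$ for which the circle $|w|=r$ misses the final discs. Its measure is at least $L/2-2L^{2/3}\ge L/4$. There are two cases.

First, suppose that every $r\in\mathcal R$ satisfies
$$\Big|\oint_{|w|=r}j\Big|\ge\frac12\Big|\int_{D(0,r)}dB\Big|.$$
By Cauchy–Schwarz, the integral of $|j|^2$ over each such circle is at least $c\delta^2L^3$. Integrating over $\mathcal R$ and using (16) gives $\mathcal E\ge c\delta^2L^4$.

Otherwise, (12) shows that $v$ has degree $n$ with $|n|\ge c\delta L^2$ on some circle of radius $r\in\mathcal R$. For each $\rho$, consider the discs of the family inside this circle, with radii $r_i$ and boundary degrees $n_i$. Additivity of the degree gives $\sum_in_i=n$.

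The flux of $dB$ through each of these discs has modulus at most $C\delta L^{4/3}\le CL^{-5/12}\le\pi$. By (12), $|\oint j|\ge\pi|n_i|$ on its boundary. The integral of $|j|^2$ over that boundary is therefore at least $c|n_i|/r_i$. Since $dr_i=r_i\,d\rho/\rho$ between mergers, integration over the swept annuli gives
$$C\mathcal E\ge|n|\int_1^{L^{1/3}}\frac{d\rho}{\rho}\ge c\,\delta L^2\log L .$$
This proves (15).

Combining (14) and (15), we get
$$\mathcal D(\Phi)^2+\epsilon^2\ge c\min\{\delta^2L^2,\ \delta\log L\}.$$
If $L=\delta^{-4/7}$, both terms in the minimum are at least $c\delta\log(1/\delta)$. If $L=Q/20$, the first is at least $cQ^2\delta^2$. The second is then at least $c\delta\log(1/\delta)$ when $\delta\ge Q^{-2}$, and at least $Q^2\delta^2$ otherwise. In all cases, the minimum is at least $cV(\delta)^2$. ∎

**Lemma 8.** *Under (R2), $\mathcal D(\Phi)\ge c\|\mu\|_\infty$.*

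*Proof.* Center the coordinate $w$ at the center $z_0$ of the ball in (R2). In this proof, $o(1)$ denotes a quantity that tends to zero uniformly with $\epsilon_0+1/Q_0$. Let
$$q=\Phi(z_0),\qquad\beta(z)=2iQ\,\frac{z-q}{z-\bar q},\qquad\phi=\beta\circ\Phi .$$
As a function of $w\in D(0,2)$, the map $\phi$ fixes $0$, preserves orientation, and changes Euclidean distances by a factor $1+o(1)$. By the Arzelà–Ascoli theorem, $\phi(w)=\zeta w+o(1)$ uniformly, for some unimodular $\zeta$.

We have $|K_q|=(1-|\beta|^2/4Q^2)^k\le e^{-|\beta|^2/4}$. Consider the five functions
$$F_g=e^{g/16}K_q,\qquad g\in\{0,\beta,i\beta,\beta^2,i\beta^2\}.$$
They satisfy $|F_g|\le C|K_q|^{3/4}$, so they lie in $\mathcal B$ with $\|F_g\|\le C$. Take $r>\mathcal D(\Phi)$. By Lemma 3, we may assume $r=o(1)$. Choose $G_g\in\mathcal B$ with $\operatorname{Err}(F_g,G_g)\le Cr$.

The holomorphic functions $G_g/K_{z_0}$ are bounded in $L^2(D(0,3))$, so they are uniformly bounded and uniformly Lipschitz on $D(0,2)$. Their moduli are within $o(1)$ in $L^2$ of functions bounded below. Hence $|G_g|\asymp1$ on $D(0,2)$.

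It follows that $16\log|G_g/G_0|$ is harmonic on $D(0,2)$ and is within $Cr$ of $\operatorname{Re}g\circ\Phi$ in $L^2$. Combining real and imaginary parts gives complex harmonic functions $h_1,h_2$ with
$$\|h_1-\phi\|_{L^2(D(0,2))}+\|h_2-\phi^2\|_{L^2(D(0,2))}\le Cr .$$
Interior estimates show that $h_1=\zeta w+o(1)$ in $C^3(D(0,1))$. In particular, $h_1$ is bounded there, and $\|h_1^2-h_2\|_{L^2(D(0,1))}\le Cr$.

Fix a smooth $\chi\ge0$ supported in $D(0,1)$ with $\int\chi=1$. Since $\partial\bar\partial(h_1^2-h_2)=2\,\partial h_1\,\bar\partial h_1$, integration by parts gives
$$2\int\chi\,\bar\partial h_1=\int(h_1^2-h_2)\,\partial\bar\partial\Big(\frac{\chi}{\partial h_1}\Big)=O(r).$$
Another integration by parts lets us replace $h_1$ by $\phi$, so $|\int\chi\,\bar\partial\phi|\le Cr$.

Finally, $\bar\partial\phi=\mu\,\partial\phi$, with $\int\chi\,\partial\phi=\zeta+o(1)$ and $|\partial\phi|\le1+o(1)$. By (R2),
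$$Cr\ge\Big|\int\chi\,\mu\,\partial\phi\Big|\ge|\mu_0|\big(\tfrac12-o(1)\big).$$
Letting $r$ decrease to $\mathcal D(\Phi)$ proves the lemma. ∎

## Appendix D: Proofs of the Main Results

*Proof of Theorem 2.* The upper bounds follow from Lemma 3, using the zero operator for $\mathcal D_c$ when $Q\delta>1$.

Let $\Phi$ be regular. Lemma 8 and (1) give $\epsilon\le C(\mathcal D+\delta)$. Lemma 7 then gives $V(\delta)\le C(\mathcal D+\delta)$. For $\delta>0$, the ratio
$$\frac{\delta}{V(\delta)}=\max\Big\{\frac1Q,\sqrt{\frac{\delta}{\log(1/\delta)}}\Big\}$$
is as small as we wish, by the choice of $Q_0$ and $\epsilon_0$. We may therefore absorb the term $C\delta$ and obtain $\epsilon+V(\delta)\le C\mathcal D$. Since $\mathcal D_c\ge\mathcal D\ge c\epsilon$, Lemma 6 gives the lower bound on $\mathcal D_c$. The statement for Morlet wavelets follows from Lemma 1(ii). ∎

*Proof of Theorem 1.* In the half-plane, $\Phi_\eta(t+ia)=t+ie^\eta a$. The singular values are $1$ and $e^{-\eta}$, and both $J$ and $\mu$ are constant. Thus $\Phi_\eta$ is regular with $\epsilon=\delta=|\eta|$. Theorem 2 gives the result for the Cauchy wavelet.

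For the Morlet wavelet, let $\Lambda\ge1$ be a large absolute constant. If $|\eta|\ge\Lambda/Q^2$, then $V(|\eta|)$ and $\min\{Q|\eta|,1\}$ are both at least $\sqrt\Lambda/Q$. The error $O(1/Q)$ in Lemma 1(ii) is therefore absorbed, and both estimates carry over.

Suppose now that $0<|\eta|<\Lambda/Q^2$. In this range, $V(|\eta|)\asymp\min\{Q|\eta|,1\}\asymp Q|\eta|$. Taking $y=x$ and using Lemma 1(i) gives $\mathcal D\le\mathcal D_c\le CQ|\eta|$.

For the lower bound, choose an integer $n$ with $\Lambda\le n|\eta|Q^2\le2\Lambda$. Increasing $Q_0$ ensures that $n|\eta|\le\epsilon_0$. The case already proved gives $\mathcal D(\Phi_{n\eta})\ge c/Q$. By Lemma 1(iii),
$$\mathcal D_c(\Phi_\eta)\ge\mathcal D(\Phi_\eta)\ge\frac{c}{nQ}\ge c'Q|\eta|. \qquad ∎$$

*Proof of Proposition 1.* For the lower bounds, it suffices to consider $\|Y\|\le2\|X\|$, since the relative error otherwise exceeds $1$.

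(i) Fix $x\ne0$ and a compact set $S$ that carries nearly all the energy of $X$. Shift $x$ in time by $t_0$. The corresponding energy of $X_\Phi$ lies in $\Phi^{-1}(S+(t_0,0))$. This set has fixed Lebesgue measure, and it moves to $\lambda=-\infty$ as $t_0$ tends to one of $\pm\infty$. By Cauchy–Schwarz, $Y(t,\lambda)\le e^{\lambda/2}\|\psi\|\,\|y\|$. The energy of $Y$ on this set thus tends to zero, uniformly over the signals $y$ considered. Enlarging $S$ gives $\mathcal D(\Phi)=1$.

(ii) Let $\theta$ be odd, with $\theta'(\omega)=\tau(\log\omega)$ for $\omega>0$, and put $\hat y=e^{-i\theta}\hat x$. Then $|\theta''(\omega)|\le Q^2\|\sigma\|_\infty\omega^{-2}$. For $\nu=e^\lambda$ and $\omega>0$, Taylor's formula gives
$$|\theta(\omega)-\theta(\nu)-\tau(\lambda)(\omega-\nu)|\le\|\sigma\|_\infty\,R(\omega/\nu),\qquad R(s)=Q^2(s-1-\log s).$$
Compare $Wy(t,\lambda)$ with $e^{i(\nu\tau(\lambda)-\theta(\nu))}Wx(t-\tau(\lambda),\lambda)$, whose modulus is $X_\Phi$. The computation leading to (2) yields
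$$\frac{\|Y-X_\Phi\|}{\|X\|}\le\frac{\|\sigma\|_\infty[R\hat\psi1_{\omega>0}]+2[\hat\psi1_{\omega<0}]}{[\hat\psi]}\le C\big(\|\sigma\|_\infty+e^{-Q^2/4}\big).$$
Here we used $R(1+u)\le CQ^2u^2$ for $|u|\le1/2$, the decay estimates in Lemma 1, and the bound $|\hat\psi(\omega)|\le Q^2|\omega|e^{-Q^2(1+\omega^2)/2}$ for $\omega<0$.

For the lower bound, assume $\sigma_0>0$. Let $I$ be the given interval, with center $\lambda_0$, and put $\ell=Qe^{-\lambda_0}$. Take the signal that corresponds to the atom $K_q$ centered at $(t,\lambda)=(0,\lambda_0)$. By (3) and Lemma 1(ii), the norm of $X$ on $[-\ell,\ell]\times I$ is at least $c_1\|X\|$ for both wavelets, where $c_1>0$ is absolute. The iterate $\Phi^n$ moves this energy to
$$S_n=\{(t,\lambda):\lambda\in I,\ |t-n\tau(\lambda)|\le\ell\}.$$
Since $\tau$ is monotone on $I$, each vertical section of $S_n$ has length at most $C/(nQ\sigma_0)$. On the other hand, Lemma 1(i) gives
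$$\int\sup_\lambda Y(t,\lambda)^2\,dt\le2\|Wy\|\,\|\partial_\lambda Wy\|\le CQ\|Y\|^2 .$$
Hence $\|Y\|^2_{L^2(S_n)}\le C\|X\|^2/(n\sigma_0)$. Taking $n=\lceil C_1/\sigma_0\rceil$ with $C_1$ large gives $\mathcal D(\Phi^n)\ge c_1/2$. Lemma 1(iii) now yields $\mathcal D(\Phi)\ge c\min\{\sigma_0,1\}$. ∎

## References

[1] J. Andén, V. Lostanlen, and S. Mallat, "Joint time-frequency scattering," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1807.08869.

[2] D. Griffin and J. Lim, "Signal estimation from modified short-time Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 32, pp. 236–243, 1984.

[3] J. L. Flanagan and R. M. Golden, "Phase vocoder," *Bell Syst. Tech. J.*, vol. 45, pp. 1493–1509, 1966.

[4] J. Laroche and M. Dolson, "Improved phase vocoder time-scale modification of audio," *IEEE Trans. Speech Audio Process.*, vol. 7, pp. 323–332, 1999.

[5] Z. Průša and N. Holighaus, "Phase vocoder done right," in *Proc. EUSIPCO*, 2017. arXiv:2202.07382.

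[6] N. Akaishi, N. Holighaus, and K. Yatabe, "SELEBI: Percussion-aware time stretching via selective magnitude spectrogram compression by nonstationary Gabor transform," arXiv:2602.16421, 2026.

[7] N. Holighaus, G. Koliander, Z. Průša, and L. D. Abreu, "Characterization of analytic wavelet transforms and a new phaseless reconstruction algorithm," *IEEE Trans. Signal Process.*, vol. 67, 2019. arXiv:1906.00738.

[8] S. Mallat and I. Waldspurger, "Phase retrieval for the Cauchy wavelet transform," *J. Fourier Anal. Appl.*, vol. 21, pp. 1251–1309, 2015.

[9] R. Alaifari, I. Daubechies, P. Grohs, and R. Yin, "Stable phase retrieval in infinite dimensions," *Found. Comput. Math.*, vol. 19, 2019.

[10] P. Grohs and M. Rathmair, "$L^2$-stability analysis for Gabor phase retrieval," arXiv:2108.06154, 2021.

[11] S. Bertolini, J. de Dios Pont, B. Pineau, M. A. Taylor, and J. P. G. Ramos, "$L^2$-stability for STFT phase retrieval," arXiv:2605.20527, 2026.

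[12] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, pp. 1331–1398, 2012.

[13] L. Hörmander, "$L^2$ estimates and existence theorems for the $\bar\partial$ operator," *Acta Math.*, vol. 113, pp. 89–152, 1965.

[14] E. Sandier, "Lower bounds for the energy of unit vector fields and applications," *J. Funct. Anal.*, vol. 152, pp. 379–403, 1998.

[15] R. L. Jerrard, "Lower bounds for generalized Ginzburg–Landau functionals," *SIAM J. Math. Anal.*, vol. 30, pp. 721–746, 1999.

[16] P. C. Kainen, V. Kůrková, and A. Vogt, "Approximation by neural networks is not continuous," *Neurocomputing*, vol. 29, pp. 47–56, 1999.

[17] E. Sandier and S. Serfaty, *Vortices in the Magnetic Ginzburg–Landau Model*. Birkhäuser, 2007.

[18] P. Duren, E. A. Gallardo-Gutiérrez, and A. Montes-Rodríguez, "A Paley–Wiener theorem for Bergman spaces with application to invariant subspaces," *Bull. London Math. Soc.*, vol. 39, pp. 459–466, 2007.
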